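\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}_\sigma}
\newcommand{\Rs}{\mathcal{R}_\sigma}
\newcommand{\II}{\mathcal{I}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sample Complexity of Stability Analysis for Networked Control Systems over Unknown Hidden Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control loop closed over a lossy link can be tested for mean square stability from a record of delivered and lost packets. For independent losses, Gatsis and Pappas showed that order $\Delta^{-2}\log(1/\delta)$ samples suffice, where $\Delta$ is the stability margin and $\delta$ the error probability. We remove the independence assumption. The losses are driven by a hidden Markov chain on an arbitrary unknown state space, and only a bound $\sigma$ on its one-step correlation is given. Stability can be certified if and only if $\sigma\rho(A)^2<1$, where $\rho(A)$ is the spectral radius of the plant. For reversible chains the sample complexity equals $\Delta^{-\kappa}\log(1/\delta)$ up to constants, where $\kappa>2$ is an explicit ratio of elliptic integrals. Our test is wrong with probability at most $\delta$ at every sample size, and it recovers the order $\Delta^{-2}$ on every finite-state reversible channel without knowing the number of states. Without reversibility we determine the sample complexity up to logarithmic factors, outside a discrete set of values of $\sigma$. The exponent is then an integer multiple of an explicit one, and the multiple jumps infinitely often as $\sigma$ approaches the threshold.
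\end{abstract}

\section{Introduction}

When feedback travels over a wireless link, an unstable plant runs in open loop for as long as packets keep being lost. Given a model of the link, the effect on stability is well understood. For independent losses it is decided by the loss rate \cite{Sinopoli}. Fading, however, makes losses come in bursts, and it is commonly modeled by a Markov chain whose state sets the loss probability \cite{Gilbert,WangMoayeri}. Stability is then decided by how fast the probability of a long burst decays \cite{Liu}.

Often no model is available, only a record of which packets arrived. Gatsis and Pappas \cite{GP} asked how long this record must be. Their main theorem concerns a Bernoulli channel with success rate $q$ and stability margin $\Delta=|q-1+\rho(A)^{-2}|$. It gives a test that, from $N$ samples, is wrong with probability at most $\delta$ and correct with probability at least
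\begin{equation}\label{eq:GP}
1-\exp\Big\{-2N\big[\Delta-\sqrt{\log(1/\delta)/(2N)}\big]_+^2\Big\}.
\end{equation}
They stress that independence is essential and leave correlated channels as future work. Indeed, mild correlation can make their test certify an unstable system with probability tending to one (Section~\ref{sec:numerical}). This paper extends both guarantees to hidden Markov channels and proves matching lower bounds.

Later work keeps the Bernoulli model while treating unknown plants \cite{Xu} or controller design \cite{Zhang}. Learning with Markov models has been studied for predictive control \cite{Schuurmans} and for access to Gilbert--Elliott channels \cite{Farjam}. When a finite chain is observed, there are asymptotically optimal tests of composite hypotheses on its transition matrix \cite{Sethi}, and there are spectral gap estimates whose cost depends on the smallest stationary probability \cite{LevinPeres}. For hidden chains the parameters can be arbitrarily hard to learn, even with two states \cite{Abraham}. We do not learn the parameters, and we assume no bound on the number of states or on their probabilities. On the statistical side, the closest results concern tail index estimation \cite{HallWelsh}, power laws in analytic extrapolation \cite{DemanetTownsend,BrownGrabovsky}, and complex-analytic minimax bounds \cite{PSW}. We borrow ideas from these areas. To our knowledge, the sample complexity of stability analysis over hidden Markov channels was not previously known.

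We keep the plant of \cite{GP} and assume only a bound $\sigma$ on the one-step correlation of the stationary hidden chain (Section~\ref{sec:model}). If $\sigma\rho(A)^2\ge1$, no amount of data certifies stability (Proposition~\ref{prop:impossible}). Below this threshold we give a test for reversible channels that needs order $\Delta^{-\kappa}\log(1/\delta)$ samples, with $\kappa$ explicit (Theorem~\ref{thm:main}). If the channel happens to have $m$ states, the same test needs only order $m^2\Gamma^m\Delta^{-2}\log(1/\delta)$ samples, with $\Gamma$ explicit. The case $m=1$ recovers \eqref{eq:GP} up to constants, with a certificate that no longer presumes independence.

The main conclusion is that hidden memory changes the exponent of the margin. Neither $\kappa>2$ nor the base $\Gamma$ can be reduced by any test (Section~\ref{sec:lower}). For channels that need not be reversible the optimal exponent is larger still, and it is a discontinuous function of $\sigma$ (Section~\ref{sec:general}). We evaluate the exponents on the example of \cite{GP} in Section~\ref{sec:numerical}.

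\section{Model-based Networked Control over Hidden Markov Channels}\label{sec:model}

Let $\gamma_k=1$ if the packet at time $k$ is delivered and $\gamma_k=0$ otherwise. As in \cite{GP}, the system is
\begin{equation}\label{eq:system}
x_{k+1}=\begin{cases}Ax_k+w_k,&\gamma_k=0,\\ w_k,&\gamma_k=1.\end{cases}
\end{equation}
The noise is i.i.d.\ with mean zero and covariance $W\succ0$, and $x_0$ has finite second moment. The noise, the initial state and the channel are independent. We assume $\rho(A)>1$ and write
\[
r=\rho(A)^{-2}\in(0,1).
\]
The system is \emph{stable} if $\sup_k\EE\|x_k\|^2<\infty$.

A \emph{channel} consists of a stationary Markov chain $(s_k)$ on a standard Borel space, with kernel $P$ and marginal law $\pi$, and a measurable function $d$ with values in $[0,1]$. Given the chain, the $\gamma_k$ are independent and packet $k$ is lost with probability $d(s_k)$. Inner products and operator norms refer to $L^2(\pi)$, and $\Pi$ is the projection on the constants. For $0<\sigma<1$ define
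\[
\Hs=\{\text{channels with }\|P-\Pi\|\le\sigma\},\qquad
\Rs=\{\text{channels in $\Hs$ with $P$ reversible}\}.
\]
Bernoulli channels have one state and belong to every $\Rs$. Gilbert--Elliott channels and birth--death fading models are reversible, and for them $\sigma$ bounds the modulus of the nontrivial eigenvalues.

If $Y$ is a function of $(s_j,\gamma_j)_{j\le t}$ and $Y'$ is a function of $(s_j,\gamma_j)_{j\ge t+i}$, with $i\ge1$, the Markov property gives
\begin{equation}\label{eq:cov}
|\Cov(Y,Y')|=\big|\big\langle \EE[Y|s_t],(P-\Pi)^i\,\EE[Y'|s_{t+i}]\big\rangle\big|
\le\sigma^i\,\|\EE[Y|s_t]\|\,\|\EE[Y'|s_{t+i}]\|.
\end{equation}
Define the burst probabilities, their decay rate, and the stability margin by
\[
u_k=\PP(\gamma_0=\dots=\gamma_k=0),\qquad \lambda=\limsup_k u_k^{1/k},\qquad \Delta=|\lambda-r|,
\]
with $u_{-1}=1$. A Bernoulli channel has $\lambda=1-q$, so $\Delta$ agrees with the margin in \eqref{eq:GP}. We also write $\ell=\max\{\lambda,\sigma\}$. Let $v=\sqrt d$, let $V$ be multiplication by $v$, and let $T=VPV$. Then
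\begin{equation}\label{eq:T}
u_k=\langle v,T^kv\rangle,\qquad \|v\|\le1,\qquad \|T\|\le1 .
\end{equation}

We write $\mu(F)=\int F\,d\mu$. A pair $(\ell,\mu)$ is \emph{admissible} if $\ell\in[\sigma,1]$ and $\mu$ is a nonnegative measure on $[-\sigma,\sigma]\cup\{\ell\}$ with
\begin{equation}\label{eq:admissible}
\mu\{\ell\}\ge\frac{\ell-\sigma}{1-\sigma},\qquad \mu(2-z)\le1 .
\end{equation}
The second condition implies $\mu(1)\le1/(2-\ell)\le1$.

\begin{proposition}\label{prop:model}
Consider the system \eqref{eq:system} over a known channel.
\begin{enumerate}
\item The system is stable if $\lambda<r$ and unstable if $\lambda>r$.
\item If the channel is in $\Rs$, then $\|T\|\le\ell$ and $u_k=\mu(z^k)$ for an admissible pair $(\ell,\mu)$ with $\ell=\max\{\lambda,\sigma\}$. If it has $m$ states, $\mu$ is supported on at most $m$ points.
\end{enumerate}
\end{proposition}

For finite chains, part 1 is the criterion of \cite{Liu}.

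\begin{proof}
Unrolling \eqref{eq:system} gives
\[
\EE\|x_k\|^2=u_{k-1}\EE\|A^kx_0\|^2+\sum_{j<k}u_{j-1}\Tr\big(A^jW(A^j)^T\big).
\]
The $j$-th root of the trace tends to $1/r$, so part 1 follows from the root test.

For part 2, let $\mu$ be the spectral measure of the self-adjoint operator $T$ at $v$. From $-\sigma I\preceq P\preceq\sigma I+(1-\sigma)\Pi$ we obtain
\[
-\sigma I\preceq T\preceq\sigma I+(1-\sigma)vv^* .
\]
Hence no nonzero vector in the spectral subspace of $(\sigma,1]$ is orthogonal to $v$, and this subspace has dimension at most one. If it is trivial, then $\lambda\le\|T\|\le\sigma$. Otherwise it is spanned by a unit eigenvector $\phi$, whose eigenvalue is at most $\sigma+(1-\sigma)\langle\phi,v\rangle^2$. By \eqref{eq:T} that eigenvalue is $\lambda$, which gives the first inequality in \eqref{eq:admissible}. The second holds because $2u_0-u_1=\PP(\gamma_0\gamma_1=0)$. Finally, with $m$ states $T$ has at most $m$ eigenvalues.
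\end{proof}

Now suppose that only $r$ and $\sigma$ are known. A \emph{test} reads $\gamma_0,\dots,\gamma_{N-1}$ and returns `Stable', `Unstable' or `Undetermined'. For $\Delta>0$, let $A_N$ be the event that it returns the true status of the system, and $W_N$ the event that it returns the opposite status. We address two questions.
\begin{itemize}
\item Certification: when can an informative test keep $\PP(W_N)\le\delta$ for every $N$ and every channel in the class?
\item Sample complexity: how large must $N$ be for $\PP(A_N)\ge1-\delta$?
\end{itemize}

\section{Sample-based Stability Analysis over Hidden Markov Channels}\label{sec:results}

We first show that the channel must forget faster than the second moment of the plant grows.

\begin{proposition}\label{prop:impossible}
Let $\sigma\ge r$. If a test has $\PP(W_N)\le\delta$ throughout $\Hs$, then it returns `Stable' with probability at most $\delta$ on every channel in $\Hs$. The same holds with $\Rs$ in place of $\Hs$.
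\end{proposition}

\begin{proof}
Given a channel, add a state $*$ with $d(*)=1$ and stationary probability $\tau$. From an old state, move to $*$ with probability $(1-\sigma)\tau$ and otherwise follow $P$. From $*$, stay with probability $\sigma+(1-\sigma)\tau$ and otherwise draw a state from $\pi$. This preserves reversibility.

On mean-zero functions that vanish at $*$, the new kernel acts as $(1-(1-\sigma)\tau)P$. Their orthogonal complement among the mean-zero functions is spanned by $1_{\{*\}}-\tau$, which is an eigenfunction with eigenvalue $\sigma$. So the new channel is in the same class. Its decay rate is at least $\sigma+(1-\sigma)\tau>r$, and its first $N$ samples are within total variation distance $N\tau$ of the original ones. The probability of `Stable' on the original channel is therefore at most $\delta+N\tau$. Let $\tau\to0$.
\end{proof}

From now on $\sigma<r$. \emph{The letters $c$ and $C$ denote positive constants that depend only on $r$ and $\sigma$, and may change between occurrences.} Note that $\ell$ and $\lambda$ lie on the same side of $r$, and
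\begin{equation}\label{eq:margin}
|\ell-r|\ge\min\{\Delta,r-\sigma\}\ge(r-\sigma)\Delta .
\end{equation}

Our statistics are burst frequencies. Let $Z_{t,k}$ be the indicator of $\gamma_t=\dots=\gamma_{t+k}=0$. From a block of $2L$ consecutive samples, indexed from $0$, form
\[
\hat u_k=\frac1L\sum_{t=0}^{L-1}Z_{t,k}\quad(k<L),\qquad \hat u_k=0\quad(k\ge L).
\]
For $F(z)=\sum_k a_kz^k$ with real coefficients, analytic in $|z|<r/\sigma$, and for $0<y\le1$, put
\[
\hat\mu(F)=\sum_ka_k\hat u_k,\qquad \|F\|_y^2=\sum_ka_k^2y^k\le\max_{|z|=\sqrt y}|F(z)|^2 .
\]

\begin{lemma}\label{lem:variance}
Every channel in $\Hs$ satisfies
\begin{equation}\label{eq:var1}
\EE(\hat u_k-u_k)^2\le\frac{2(k+1)u_k}{(1-\sigma)L}\qquad(k\ge0).
\end{equation}
Every channel in $\Rs$ satisfies, for $\ell\le y<1$,
\begin{equation}\label{eq:var2}
\EE\big(\hat\mu(F)-\mu(F)\big)^2\le\frac{17\,\|F\|_y^2}{(1-y)^2L}.
\end{equation}
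\end{lemma}

\begin{proof}
The quantity $|\Cov(Z_{0,k},Z_{t,k})|$ is at most $u_k$ for $|t|\le k$, and at most $\sigma^{|t|-k}u_k$ otherwise by \eqref{eq:cov}. Summing over $t$ proves \eqref{eq:var1} for $k<L$. For $k\ge L$ use $u_k^2\le ku_k/L$.

For \eqref{eq:var2}, let $i$ be the diameter of $[0,j]\cup[t,t+k]$. We claim that $|\Cov(Z_{0,j},Z_{t,k})|\le y^i$. If the intervals overlap, the covariance is $u_i-u_ju_k$, and both terms lie in $[0,y^i]$. If they are disjoint, reversibility shows that the conditional expectations in \eqref{eq:cov} are $VT^jv$ and $VT^kv$. This gives the bound $\sigma^{i-j-k}y^{j+k}\le y^i$.

As $t$ varies, $i$ equals $\max\{j,k\}$ exactly $|j-k|+1$ times and takes each larger value twice. Hence
\begin{align*}
L\operatorname{Var}\hat\mu(F)&\le\sum_{j,k}|a_j|y^{j/2}\,|a_k|y^{k/2}\,y^{|j-k|/2}\Big(|j-k|+\frac2{1-y}\Big)\\
&\le\|F\|_y^2\sum_{i\in\mathbb Z}y^{|i|/2}\Big(|i|+\frac2{1-y}\Big)\le\frac{16\|F\|_y^2}{(1-y)^2},
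\end{align*}
by Cauchy--Schwarz and $1-\sqrt y\ge(1-y)/2$. The squared bias is at most $(\sum_{k\ge L}|a_k|y^k)^2\le\|F\|_y^2\,y^L/(1-y)$, and $y^L\le1/(L(1-y))$.
\end{proof}

A \emph{check} is a rule that decides which candidate models are compatible with a block. We specify one check for $\Rs$ and one for $\Hs$ below. Algorithm~\ref{alg} combines their outcomes by majority votes over several block sizes, in the spirit of median-of-means estimation at multiple confidence levels \cite{DLLO}.

\begin{algorithm}[ht]
\caption{Stability analysis from correlated channel samples}\label{alg}
\begin{algorithmic}[1]
\Require $r$, $\sigma$, confidence level $\delta\in(0,1)$, a check, samples $\gamma_0,\dots,\gamma_{N-1}$
\State Let $g$ be the least integer with $\sigma^g\le1/32$, and let $M_0=\lceil\log_2(2/\delta)\rceil$
\For{$M=\lfloor N/(g+2)\rfloor$ down to $M_0$}
\State Set $L=\lfloor(N/M-g)/2\rfloor$ and form $M$ blocks of $2L$ samples, separated by $g$ samples
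\State For each block, let $\mathcal C$ be the set of values $\ell$ of the candidates that pass the check
\State The block votes `Stable' if $\emptyset\ne\mathcal C\subset[0,r)$ and `Unstable' if $\emptyset\ne\mathcal C\subset(r,1]$
\If{an answer has more than $M/2$ votes} \Return that answer \EndIf
\EndFor
\State \Return `Undetermined'
\end{algorithmic}
\end{algorithm}

Call a block \emph{good} if the true model passes its check. A good block never votes wrongly, although it may abstain.

\begin{lemma}\label{lem:vote}
Let the channel be in $\Hs$ with $\Delta>0$. Suppose that for every $L$ a block is good with probability at least $31/32$. Then $\PP(W_N)\le\delta$ for every $N$. If, moreover, good blocks never abstain when $L\ge L^*$, for an integer $L^*\ge1$, then
\[
\PP(A_N)\ge1-e^{-cN/L^*}\qquad\text{whenever } N\ge CL^*\log(2/\delta).
\]
\end{lemma}

\begin{proof}
We use the standard argument for walks on expanders \cite{HLW}. Fix $M$. The blocks, together with their hidden states, form a stationary Markov chain. Let $\bar P$ be its kernel, $\bar\Pi$ the projection on constants, and $\chi$ multiplication by the indicator that a block is not good. By \eqref{eq:cov}, $\|\bar P^i-\bar\Pi\|\le1/32$ for $i\ge1$. Also $\|\chi\bar\Pi\chi\|\le1/32$, so $\|\chi\bar P^i\chi\|\le1/16$. Thus $j$ prescribed blocks all fail to be good with probability at most $16^{-j}$.

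Say that round $M$ fails if at least half of its blocks are not good. This has probability at most $2^M16^{-M/2}=2^{-M}$. A wrong answer requires a failed round, so $\PP(W_N)\le2^{1-M_0}\le\delta$.

Let $M^*=\lfloor N/(2L^*+g)\rfloor$. For $C$ large enough we have $M^*\ge M_0$ and $M^*-1\ge cN/L^*$. If no round $M\ge M^*$ fails, the algorithm returns the correct answer at or before round $M^*$. Hence $\PP(A_N)\ge1-2^{1-M^*}$.
\end{proof}

\subsection{Stability Analysis over Reversible Channels}

By Proposition~\ref{prop:model}, we must locate the atom of $\mu$ near $r$ in the presence of unknown mass on $[-\sigma,\sigma]$. By \eqref{eq:var2}, the error in estimating $\mu(F)$ is governed by the size of $F$ on the larger circle $|z|=\sqrt r$. So we need functions that are bounded on $[-\sigma,\sigma]$, large at $r$, and as small as possible on that circle.

On $\{|z|<r/\sigma\}\setminus[-\sigma,\sigma]$ define, with principal square roots,
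\[
\omega(z)=\frac{\omega_0}{z\sqrt{1-\sigma^2/z^2}\,\sqrt{1-\sigma^2z^2/r^2}},\qquad
H(z)=\int_\sigma^z\omega,\qquad G_n(z)=\cosh(nH(z)).
\]
Here $\omega_0>0$ is chosen so that $\int_{-\sigma}^{\sigma}|\omega|=\pi$, and $H$ is taken real on $[\sigma,1]$. The function $G_n$ is a Chebyshev polynomial composed with Schwarz's classical map of a disc onto an ellipse. Put
\begin{equation}\label{eq:kappa}
h=H(\sqrt r),\qquad
\kappa=\frac{2h}{H(r)}
=2\,\frac{\int_\sigma^{\sqrt r}[(t^2-\sigma^2)(r^2-\sigma^2t^2)]^{-1/2}\,dt}{\int_\sigma^{r}[(t^2-\sigma^2)(r^2-\sigma^2t^2)]^{-1/2}\,dt},\qquad
\Gamma=\Big(\frac{\sqrt r\,(1-\sigma)}{r-\sigma}\Big)^4 .
\end{equation}
Then $\kappa>2$ and $\Gamma>1$.

\begin{lemma}\label{lem:G}
For each integer $n\ge0$ the following hold.
\begin{enumerate}
\item $G_n$ extends analytically to $|z|<r/\sigma$, is real on the real axis, and satisfies $|G_n|\le1$ on $[-\sigma,\sigma]$.
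\item $|G_n|\ge\sinh(nh)$ on $|z|=\sqrt r$. The zeros of $G_n$ in $|z|\le\sqrt r$ are $n$ simple zeros $z_j\in(-\sigma,\sigma)$, and $\sum_j1/|G_n'(z_j)|\le C$.
\item For $r\le y\le1$ we have $\|G_n\|_y\le2e^{n(h-H(r))}G_n(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the two sides of the slit $[-\sigma,\sigma]$, the function $H$ has boundary values $\pm\mathrm i\vartheta(x)$, where $\vartheta(x)=\int_x^\sigma|\omega|$. Since $\vartheta(-\sigma)=\pi$, it is defined modulo $2\pi\mathrm i$. Thus $G_n$ is single valued and extends continuously to the slit, where it equals $\cos(n\vartheta)$. Morera's theorem gives part 1.

On $|z|=\sqrt r$ the two square roots are conjugate, so $z\omega(z)$ is real. Hence $\operatorname{Re}H=h$ on this circle, and $|G_n|\ge\sinh(nh)$ there. By the maximum principle, $\operatorname{Re}H>0$ between the slit and the circle. The only zeros are therefore those of $\cos(n\vartheta)$, at which $|G_n'|=n|\omega|\ge n\omega_0/\sigma$. This gives part 2.

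For part 3, use $|\omega(z)|\le\omega(|z|)$ and integrate radially from the circle $|z|=\sqrt r$. On $|z|=\sqrt y$ this gives $|\operatorname{Re}H|\le h+\int_{\sqrt r}^{\sqrt y}\omega$. The substitution $t=\sqrt re^x$ turns $\omega(t)\,dt$ into $\tilde\omega(x)\,dx$, where
\[
\tilde\omega(x)=\omega_0\big(1+\sigma^4/r^2-2(\sigma^2/r)\cosh2x\big)^{-1/2}
\]
is even and increasing in $|x|$. With $a=\frac12\log(y/r)\le b=\frac12\log(1/r)$, we get
\[
\int_{\sqrt r}^{\sqrt y}\omega=\int_0^a\tilde\omega\le\int_{-b}^{-b+a}\tilde\omega\le\int_{-b}^{-b+2a}\tilde\omega=H(y)-H(r).
\]
Now use $|G_n|\le e^{n|\operatorname{Re}H|}$ and $e^{nH(y)}\le2G_n(y)$.
\end{proof}

The candidates in our check for $\Rs$ are all admissible pairs $(\ell,\mu)$. Set $n=\lfloor(\log L)/(2h)\rfloor$, $y=\max\{\ell,r\}$ and $e(F)=\hat\mu(F)-\mu(F)$. A candidate passes if
\begin{equation}\label{eq:checkR}
(1-\sigma)e(1)^2+(1-y)^2\bigg[\frac{e(G_n)^2}{\|G_n\|_y^2}+\frac{e(zG_n)^2}{\|zG_n\|_y^2}+\sum_{k\ge0}\frac{e(z^k)^2}{(k+1)^2y^k}\bigg]\le\frac{2^{11}}L .
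\end{equation}
Neither the margin nor the number of states enters this rule.

\begin{theorem}[Sample-based Stability Analysis over Reversible Channels]\label{thm:main}
Let $\sigma<r$, and let the system \eqref{eq:system} operate over an unknown channel in $\Rs$ with $m\le\infty$ states and margin $\Delta>0$. Put
\[
\II=\max\Big\{\Delta^\kappa,\ \frac{\Delta^2}{m^2\Gamma^m}\Big\},
\]
where the second term is zero if $m=\infty$. Algorithm~\ref{alg} with the check \eqref{eq:checkR} satisfies
\begin{equation}\label{eq:guarantee}
\PP(W_N)\le\delta\ \text{ for all }N,\qquad
\PP(A_N)\ge1-e^{-cN\II}\ \text{ whenever }N\II\ge C\log(2/\delta).
\end{equation}
\end{theorem}

\begin{proof}
For the true pair, Lemma~\ref{lem:variance} bounds the expectation of the left side of \eqref{eq:checkR} by $(2+17(2+\pi^2/6))/L\le64/L$. If $y=1$, only the first term is present. By Markov's inequality, a block is good with probability at least $31/32$.

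Let $(\ell^-,\mu^-)$ and $(\ell^+,\mu^+)$ pass the check on the same block, with $\ell^-\le r\le\ell^+$. We show that
\begin{align}
\ell^+-\ell^-&\le CL^{-1/\kappa},\label{eq:sep1}\\
\ell^+-\ell^-&\le Cm\Gamma^{m/2}L^{-1/2}\quad\text{if $\mu^+$ or $\mu^-$ is supported on at most $m$ points.}\label{eq:sep2}
\end{align}
If a good block abstains, there are two such pairs of which one is the true pair. By \eqref{eq:margin}, \eqref{eq:sep1} and \eqref{eq:sep2}, this cannot happen for $L\ge C/\II$. Lemma~\ref{lem:vote} then proves the theorem. In proving the two bounds we may assume that $L$ exceeds a constant, since $\ell^+-\ell^-\le1$. Write $y=\ell^+$.

\emph{Step 1: $y$ is bounded away from one.} By \eqref{eq:admissible} and the first term of \eqref{eq:checkR},
\[
\frac{y-\sigma}{1-\sigma}\le\mu^+(1)\le\mu^-(1)+CL^{-1/2}\le\frac1{2-r}+CL^{-1/2}.
\]
Hence $1-y\ge c$. Since $\|F\|_r\le\|F\|_y$, the remaining terms of \eqref{eq:checkR} give
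\begin{align}
|\mu^+(F)-\mu^-(F)|&\le CL^{-1/2}\|G_n\|_y&&\text{for }F\in\{G_n,zG_n\},\label{eq:close1}\\
|\mu^+(F)-\mu^-(F)|&\le CL^{-1/2}\|(zF)'\|_y&&\text{for every $F$ as in Lemma~\ref{lem:variance}.}\label{eq:close2}
\end{align}
The second bound follows from Cauchy--Schwarz, because $\|(zF)'\|_y^2=\sum_k(k+1)^2a_k^2y^k$. We also have $\mu^+\{y\}\ge r-\sigma$.

\emph{Step 2: proof of \eqref{eq:sep1}.} The function $F=(z-\ell^-)G_n$ vanishes at $\ell^-$ and is bounded by $2$ on $[-\sigma,\sigma]$. By \eqref{eq:close1} and Lemma~\ref{lem:G},
\[
(r-\sigma)(y-\ell^-)G_n(y)-4\le\mu^+(F)-\mu^-(F)\le CL^{-1/2}e^{n(h-H(r))}G_n(y).
\]
Divide by $G_n(y)\ge\frac12e^{nH(r)}$ and use $e^{nh}\le\sqrt L<e^{(n+1)h}$. This gives $y-\ell^-\le Ce^{-nH(r)}\le CL^{-1/\kappa}$.

\emph{Step 3: proof of \eqref{eq:sep2}.} We use the sign arguments behind the Rayleigh and Temple--Kato eigenvalue bounds \cite{Kato}; see \cite{WuYang} for related comparisons of moments. Let
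\[
B(z)=\prod_a\frac{\sqrt y\,(z-a)}{y-az},
\]
where $a$ runs over the atoms in $[-\sigma,\sigma]$ of the measure with at most $m$ support points. Then $B$ is analytic in $|z|<r/\sigma$. On $|z|=\sqrt y$ each factor has modulus one and derivative at most $C$ in modulus, so $|B|=1$ and $|B'|\le Cm$. At $z=y$ each factor equals
\[
\frac{y-a}{\sqrt y\,(1-a)}\ge\frac{y-\sigma}{\sqrt y\,(1-\sigma)}\ge\Gamma^{-1/4},
\]
so $B(y)^2\ge\Gamma^{-m/2}$.

If the atoms are those of $\mu^+$, take $F=(z-\ell^-)B^2$. Then $\mu^-(F)\le0$ and $\mu^+(F)=\mu^+\{y\}F(y)$. If they are those of $\mu^-$, take $F=(z-\ell^-)(z-\sigma)B^2$. Then $\mu^-(F)=0$, and $\mu^+(F)\ge\mu^+\{y\}F(y)$ because $F\ge0$ on $[-\sigma,\sigma]$. In both cases \eqref{eq:close2} yields
\[
(r-\sigma)^2(y-\ell^-)\Gamma^{-m/2}\le\mu^+(F)-\mu^-(F)\le CmL^{-1/2}. \qedhere
\]
\end{proof}

For a Bernoulli channel, $m=1$ and $\II\ge\Delta^2/\Gamma$. So \eqref{eq:guarantee} has the same form as \eqref{eq:GP}, while the bound on wrong answers now holds throughout $\Rs$. If the losses are in fact independent, protection against reversible memory costs only a constant factor in samples.

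\subsection{Matching Lower Bounds}\label{sec:lower}

We use Le Cam's two-point method. Suppose that one channel is stable, another is unstable, and the relative entropy between the laws of their $N$ samples is at most $D$, in either direction. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov} states that the probability of an event under one law and the probability of its complement under the other sum to at least $\frac12e^{-D}$. Applied to the event `Stable', it shows that every test satisfies
\begin{equation}\label{eq:BH}
\PP(A_N)\le1-\tfrac14e^{-D}\quad\text{on one of the two channels.}
\end{equation}

A \emph{renewal channel} has a state $0$ with $\pi(0)>0$ and $d(0)=0$, and has $d=1$ at all other states. The numbers of losses between consecutive deliveries are then i.i.d. We call their law $(f_j)_{j\ge0}$ the \emph{burst law}. For renewal channels in $\Hs$, stationarity gives $u_k=\pi(0)\sum_{j>k}(j-k)f_j$. Thus $1/\lambda$ is the radius of convergence of $\sum_jf_jz^j$.

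\begin{lemma}\label{lem:KL}
Let two renewal channels in $\Hs$ have burst laws $f$ and $f'$. Suppose that $f_j\ge cr^j$ for all $j\ge0$ and that $\sum_{j\ge1}(f'_j-f_j)^2r^{-j}\le\varrho^2$. Then the relative entropy of $N$ samples under $f'$ with respect to $N$ samples under $f$ is at most $CN\varrho^2$.
\end{lemma}

\begin{proof}
Both laws sum to one, so Cauchy--Schwarz gives $|f_0'-f_0|\le C\varrho$. The number of losses before the first delivery has law proportional to $\bar f_k=\sum_{j\ge k}f_j\ge cr^k$. Minkowski's inequality, applied to
\[
r^{-k/2}(\bar f'_k-\bar f_k)=\sum_{i\ge0}r^{i/2}\,r^{-(k+i)/2}(f'_{k+i}-f_{k+i}),
\]
gives $\sum_k(\bar f'_k-\bar f_k)^2r^{-k}\le C\varrho^2$.

Let $a'_j\ge0$ and $a_j>0$ be summable sequences with $\sum_ja_j'\ge1$. The relative entropy between their normalizations is at most
\[
\sum_j\big(a_j'\log(a_j'/a_j)-a_j'+a_j\big)\le\sum_j(a_j'-a_j)^2/a_j ,
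\]
because the left side equals $\sum_ja'_j$ times that entropy, plus a nonnegative term. So the initial burst and each later burst contribute at most $C\varrho^2$. The $N$ samples are a function of the first $N+1$ bursts, which are independent.
\end{proof}

The next lemma realizes a mixture of geometric sequences as the burst law of a reversible channel. We write $\dirac_x$ for the unit mass at $x$.

\begin{lemma}\label{lem:realize}
There is $\alpha_0=\alpha_0(r,\sigma)>0$ with the following property. Let $\eta=w\dirac_\ell+\xi$, where $\xi\ge0$ is finitely supported in $(-\sigma,\sigma)$, $\xi\{x\}\ge\xi\{-x\}$ for $x>0$, and
\begin{equation}\label{eq:small}
|\ell-r|+|w-r(1-r)|+\int\frac{d\xi(x)}{\sigma^2-x^2}\le\alpha_0 .
\end{equation}
Then some renewal channel in $\Rs$ with $2+|\operatorname{supp}\xi|$ states has $\lambda=\ell$, $f_0\ge c$, and $f_{k+1}=\eta(z^k)\ge c\,\ell^k$ for $k\ge0$.
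\end{lemma}

\begin{proof}
We build a symmetric block diagonal matrix $T_0$ and a vector $b$, both entrywise nonnegative, such that $\eta$ is the spectral measure of $T_0$ at $b$. For a pair of atoms $\pm x$ with $x>0$, use the block $\left(\begin{smallmatrix}0&x\\x&0\end{smallmatrix}\right)$ and the two entries $(\sqrt{\xi\{x\}}\pm\sqrt{\xi\{-x\}})/\sqrt2$. Every other atom $x$ is nonnegative, and for it we use the block $(x)$ and the entry $\sqrt{\eta\{x\}}$. Put
\[
a=1-\int\frac{d\eta(x)}{1-x},\qquad
J=\begin{pmatrix}a&b^T\\b&T_0\end{pmatrix},\qquad
\chi(z)=z-a-\int\frac{d\eta(x)}{z-x}.
\]
If the left side of \eqref{eq:small} is zero, then $a=1-r$ and $\chi(z)=z(z-1)/(z-r)$. Hence, for $\alpha_0$ small, we have $a,w\ge c$, $\sigma<\ell<1$ and $\chi(-\sigma)<0<\chi(\sigma)$.

The vector $\phi=(1,(I-T_0)^{-1}b)$ is positive and satisfies $J\phi=\phi$. So $P_{ij}=J_{ij}\phi_j/\phi_i$ is a stochastic matrix, similar to $J$ and reversible for $\pi_i\propto\phi_i^2$. The matrix $\sigma I-T_0$ is invertible with exactly one negative eigenvalue, and its Schur complement in $\sigma I-J$ is $\chi(\sigma)>0$. Thus $J$ has exactly one eigenvalue above $\sigma$, namely $1$. Likewise $\sigma I+T_0\succ0$ has Schur complement $-\chi(-\sigma)>0$, so $J\succ-\sigma I$. Therefore $\|P-\Pi\|\le\sigma$.

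Let the first coordinate be the state $0$. Then $f_0=a$ and $f_{k+1}=b^TT_0^kb=\eta(z^k)$. Since $0\le\xi(z^k)\le C\sigma^k$, the remaining claims follow.
\end{proof}

\begin{theorem}[Lower Bounds for Reversible Channels]\label{thm:lower}
Let $\sigma<r$.
\begin{enumerate}
\item For $0<\Delta\le c$, every $N$ and every test, some finite-state channel in $\Rs$ with margin $\Delta$ has $\PP(A_N)\le1-\frac14\exp(-CN\Delta^\kappa)$.
\item For $m\ge2$, $0<\Delta\le\Delta_0(m,r,\sigma)$, every $N$ and every test, some $m$-state channel in $\Rs$ with margin $\Delta$ has $\PP(A_N)\le1-\frac14\exp(-CN\Delta^2\Gamma^{-m})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be analytic near the disc $|z|\le\sqrt r$ and real on the real axis. Assume that its zeros $z_j$ in that disc are simple and lie in $(-\sigma,\sigma)$. For $\Delta\le\frac12\min\{r-\sigma,\sqrt r-r\}$ put
\[
S(z)=\frac{2\Delta\,r(1-r)}{(z-r)^2-\Delta^2}\cdot\frac{(z^2-\sigma^2)\,G(r)}{(r^2-\sigma^2)\,G(z)} .
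\]
Its residues are $\pm w_\pm$ at $r\pm\Delta$ and $\zeta_j$ at $z_j$, where
\[
w_\pm=r(1-r)\frac{((r\pm\Delta)^2-\sigma^2)\,G(r)}{(r^2-\sigma^2)\,G(r\pm\Delta)},\qquad
|\zeta_j|\le C\Delta|G(r)|\,\frac{\sigma^2-z_j^2}{|G'(z_j)|}.
\]
Define
\[
\xi^\pm=\sum_j[\pm\zeta_j]_+\dirac_{z_j}+\sum_{j:\,z_j<0}|\zeta_j|\dirac_{-z_j},\qquad
\eta^\pm=w_\pm\dirac_{r\pm\Delta}+\xi^\pm .
\]
The second sum ensures that $\xi^\pm\{x\}\ge\xi^\pm\{-x\}$ for $x>0$, and it cancels in $\eta^+-\eta^-$. Lemma~\ref{lem:realize} applies to both measures provided that
\begin{equation}\label{eq:conditions}
\Delta,\qquad\Big|\frac{G(r)}{G(r\pm\Delta)}-1\Big|,\qquad\Delta|G(r)|\sum_j\frac1{|G'(z_j)|}
\end{equation}
are below a small constant. It gives channels with $\lambda=r\pm\Delta$ and burst laws $f^\pm$, where $f_j^+\ge cr^j$. By the residue theorem,
\[
f^+_{k+1}-f^-_{k+1}=\frac1{2\pi\mathrm i}\oint_{|z|=\sqrt r}z^kS(z)\,dz .
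\]
So the numbers $(f_j^+-f_j^-)r^{-j/2}$, $j\ge1$, are Fourier coefficients of $S$ on the circle. By Bessel's inequality, Lemma~\ref{lem:KL} applies with
\[
\varrho=\max_{|z|=\sqrt r}|S|\le\frac{C\Delta|G(r)|}{\min_{|z|=\sqrt r}|G|}.
\]
In view of \eqref{eq:BH}, it remains to choose $G$.

For part 1, take $G=G_n$, where $n$ is the largest integer with $\Delta e^{nH(r)}\le c_1$ and $c_1$ is a small constant. The last quantity in \eqref{eq:conditions} is at most $Cc_1$ by Lemma~\ref{lem:G}. The middle one is $O(n\Delta)=O(\Delta\log(1/\Delta))$. Finally, $\varrho\le C/\sinh(nh)\le C\Delta^{\kappa/2}$ for small $\Delta$.

For part 2, take $G(z)=\prod_{j=1}^{2m-4}\sqrt r\,(z-z_j)/(r-z_jz)$, which has modulus one on the circle. At $z=r$, the $j$-th factor tends to $\Gamma^{-1/4}$ as $z_j\to\sigma$. We can therefore fix distinct points $z_j\in(0,\sigma)$ with $G(r)\le2\Gamma^{-(m-2)/2}$. All quantities in \eqref{eq:conditions} tend to zero with $\Delta$, and $\varrho\le C\Delta\Gamma^{-m/2}$. The residues $\zeta_j$ alternate in sign, so each of $\xi^\pm$ has $m-2$ atoms and each channel has $m$ states.
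\end{proof}

\begin{corollary}[Sample Complexity]\label{cor}
Let $\sigma<r$ and $\delta\le1/8$. Let $N^*$ be the least $N$ for which some test has $\PP(W_N)\le\delta$ throughout $\Rs$ and $\PP(A_N)\ge1-\delta$ on all channels in $\Rs$ with margin at least $\Delta$. Define $N_m^*$ in the same way, with the second requirement restricted to channels with at most $m$ states. In the respective ranges of Theorem~\ref{thm:lower},
\[
c\,\frac{\log(1/\delta)}{\Delta^\kappa}\le N^*\le C\,\frac{\log(1/\delta)}{\Delta^\kappa},\qquad
c\,\Gamma^m\frac{\log(1/\delta)}{\Delta^2}\le N_m^*\le Cm^2\Gamma^m\frac{\log(1/\delta)}{\Delta^2}.
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:lower}, using $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.
\end{proof}

\section{Analysis for General Hidden Markov Channels}\label{sec:general}

Without reversibility there is no spectral measure, and $\lambda$ can be a multiple eigenvalue of $T$. This multiplicity enters the exponent. Write $T=vv^*+E$, where $E=V(P-\Pi)V$ has norm at most $\sigma$, and put
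\[
b_k=\langle v,E^kv\rangle,\qquad \Psi(z)=1-\sum_{k\ge0}b_kz^{k+1},\qquad U(z)=1+\sum_{k\ge0}u_kz^{k+1}.
\]
Since $|b_k|\le\sigma^k$, the function $\Psi$ is analytic in $|z|<1/\sigma$. Expanding $T^k$ according to the first factor $vv^*$ gives $u_k=b_k+\sum_{j<k}b_ju_{k-1-j}$, that is, $U\Psi=1$. Hence $\Psi$ has no zero in $|z|<1/\ell$. If $\lambda>\sigma$, then $\Psi(1/\lambda)=0$, because a power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem).

Let $\mathcal F$ be the set of functions $\Psi$ of channels in $\Hs$ with $\lambda\le r$. Define
\begin{equation}\label{eq:nu}
\nu=\nu(\sigma)=\max_{\Psi\in\mathcal F}\,(\text{order of the zero of $\Psi$ at }1/r),\qquad
\kappa_0=\frac{\log(r/\sigma^2)}{\log(r/\sigma)}=2+\frac{\log(1/r)}{\log(r/\sigma)} .
\end{equation}
For example, a channel with $u_k\asymp k^{n-1}r^k$ has a zero of order $n$. The Bernoulli channel with loss rate $r$ shows that $\nu\ge1$.

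\begin{proposition}\label{prop:nu}
The function $\nu(\sigma)$ is nondecreasing on $(0,r)$ and at most $\log(1/\sigma)/\log(r/\sigma)$. It equals $1$ for $\sigma<r/\sqrt2$, and it tends to infinity as $\sigma\uparrow r$.
\end{proposition}

\begin{proof}
Monotonicity is clear. Suppose that $\Psi(1/x)=1-\langle v,(xI-E)^{-1}v\rangle$ has a zero of order $n\ge1$ at $x=r$, and let $\phi_j=(rI-E)^{-j}v$. Then $\langle v,\phi_1\rangle=1$, and $\langle v,\phi_j\rangle=0$ for $2\le j\le n$. It follows that $(T-rI)\phi_1=0$ and $(T-rI)\phi_j=-\phi_{j-1}$ for $2\le j\le n$. So $\phi_1,\dots,\phi_n$ span an $n$-dimensional invariant subspace on which $T$ has determinant $r^n$. Since $\|T\phi\|\le\sigma\|\phi\|$ for $\phi\perp v$, Hadamard's inequality gives $r^n\le\sigma^{n-1}$. This is the stated bound.

The angle between $\phi_j$ and $\phi_{j-1}=(rI-E)\phi_j$ is at most $\arcsin(\sigma/r)$. If $n\ge2$, then $\phi_2\perp\phi_0=v$, which forces $\sigma\ge r/\sqrt2$.

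For the last claim, fix $n\ge2$ and consider renewal channels on $\{0,\dots,n\}$ with $\pi(0)=1-r$ and $\pi(i)=r/n$ for $i\ge1$. Let $P_0$ draw the next state from $\pi$ when at $0$. At $i\ge1$, let it stay with probability $r$ and otherwise move to $0$. Then $P_0-\Pi$ is $r$ times the orthogonal projection on the space $\mathcal V$ of mean-zero functions that vanish at $0$. Define $R$ by
\[
\langle\phi,R\phi'\rangle=\frac rn\sum_{1\le i<j\le n}\big(\phi(i)-\phi(0)\big)\big(\phi'(j)-\phi'(0)\big).
\]
For small $\tau>0$, the matrix $P=P_0+\tau R$ is stochastic with stationary law $\pi$. On $\mathcal V$ we have $\langle\phi,R\phi\rangle=-\frac12\|\phi\|^2$. First-order perturbation of the top eigenvalue of $(P-\Pi)^*(P-\Pi)$ therefore gives $\|P-\Pi\|^2=r^2-r\tau+O(\tau^2)<r^2$. On the loss states $P$ is upper triangular, with $r$ on the diagonal and $\tau$ above it. Thus $u_k\asymp k^{n-1}r^k$, and $\nu(\sigma)\ge n$ for some $\sigma<r$.
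\end{proof}

\begin{lemma}\label{lem:compact}
Every channel in $\Hs$ with $\lambda\le r$ satisfies
\[
|\Psi(x)|\ge c\min\{1,1/\ell-x\}^{\nu}\quad(0\le x\le1/r),\qquad u_k\le C(k+1)^Cr^k\quad(k\ge0).
\]
\end{lemma}

\begin{proof}
We first show that $\mathcal F$ is compact for locally uniform convergence in $|z|<1/\sigma$. For a channel, let $p_k(s)=\PP(\gamma_0=\dots=\gamma_k=0\,|\,s_0=s)$. Consider the random sequences $p=(p_k(s_0))_k$ and $p'=(p_k(s_1))_k$ in the compact space $[0,1]^{\mathbb N}$. They have the same law, and all continuous functions $\phi,\phi'$ satisfy
\[
|\Cov(\phi(p),\phi'(p'))|\le\sigma\|\phi(p)\|\,\|\phi'(p')\|,\qquad
\EE\big[\phi(p)(p_{k+1}-p_0p'_k)\big]=0 .
\]
Given a sequence of channels with $\lambda\le r$, pass to a subsequence along which the laws of $(p,p')$ converge weakly. The limit law has the same three properties. Take it as the two-step law of a stationary Markov chain, and set $d(p)=p_0$. This is a channel in $\Hs$ with $p_{k+1}=d\cdot Pp_k$, so its burst probabilities are $\EE p_k$. Thus each $u_k$, and hence each $b_k$, converges to that of the limit channel. As $|b_k|\le\sigma^k$, the functions $\Psi$ converge locally uniformly. By Hurwitz's theorem the limit has no zero in $|z|<1/r$, so it belongs to $\mathcal F$.

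Fix $\Psi_0\in\mathcal F$. Choose a compact convex neighborhood $O$ of $[0,1/r]$, inside $|z|<1/\sigma$, in which $\Psi_0$ vanishes at most at $1/r$. Every $\Psi\in\mathcal F$ near $\Psi_0$ is bounded away from zero on $\partial O$, and by Rouch\'e's theorem it has at most $\nu$ zeros $z_i$ in $O$. The minimum modulus principle, applied to $\Psi(z)/\prod_i(z-z_i)$, bounds $|\Psi(z)|$ below on $O$ by a constant times $\prod_i|z-z_i|$. Since $|z_i|\ge1/\ell$, a finite cover of $\mathcal F$ gives the first claim.

Repeat this argument with $O$ a disc slightly larger than $|z|\le1/r$ whose boundary contains no zero of $\Psi_0$. It gives $|\Psi(z)|\ge c(1-r|z|)^C$ for $|z|<1/r$. Cauchy's estimate for $U=1/\Psi$ on the circle $r|z|=1-1/(k+2)$ gives the second claim.
\end{proof}

The candidates in our check for $\Hs$ are all channels in $\Hs$. A candidate passes if its burst probabilities satisfy
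\begin{equation}\label{eq:checkH}
|\hat u_k-u_k|\le\varepsilon(k+1)^{3/2}\sqrt{u_k}\quad\text{for all }k\ge0,\qquad\text{where }\varepsilon^2=\frac{128}{(1-\sigma)L}.
\end{equation}

\begin{theorem}[Sample Complexity for General Channels]\label{thm:general}
Let $\sigma<r$.
\begin{enumerate}
\item On every channel in $\Hs$ with margin $\Delta>0$, Algorithm~\ref{alg} with the check \eqref{eq:checkH} satisfies \eqref{eq:guarantee} with $\II=\Delta^{\nu\kappa_0}/\log^C(e/\Delta)$.
\item Suppose that $\nu(\sigma_0)=\nu(\sigma)$ for some $\sigma_0<\sigma$. For $0<\Delta\le c$, every $N$ and every test, some channel in $\Hs$ with margin at least $\Delta$ has
\[
\PP(A_N)\le1-\tfrac14\exp\big(-CN\Delta^{\nu\kappa_0}\log^C(e/\Delta)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of part 1.} By \eqref{eq:var1} and Chebyshev's inequality, the true channel fails the check with probability at most $\frac1{64}\sum_k(k+1)^{-2}\le1/32$.

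Let two channels with $\ell^-\le r\le\ell^+$ pass on the same block. Then $\big|\sqrt{u_k^+}-\sqrt{u_k^-}\big|\le\varepsilon(k+1)^{3/2}$. For large $L$, let $K\ge1$ be the largest integer with $\varepsilon\le(\sigma/\sqrt r)^K$. For $k\le K$ we have $\varepsilon\le r^{k/2}$, so the bound on $u_k^-$ in Lemma~\ref{lem:compact} gives
\[
|u_k^+-u_k^-|\le CK^C\varepsilon r^{k/2}.
\]
Now $\Psi^+-\Psi^-=\Psi^+\Psi^-(U^--U^+)$, and the $j$-th coefficient of $\Psi^+\Psi^-$ has modulus at most $(j+1)\sigma^{j-2}$. Since $\sigma<\sqrt r$, it follows that $|b_k^+-b_k^-|\le CK^C\varepsilon r^{k/2}$ for $k\le K$. For $k>K$ we use $|b_k^+-b_k^-|\le2\sigma^k$.

Evaluate at $x=1/\ell^+\le1/r$, where $\Psi^+$ vanishes. Since $1/\ell^--1/\ell^+\ge\ell^+-\ell^-$, Lemma~\ref{lem:compact} gives
\[
c(\ell^+-\ell^-)^\nu\le|\Psi^-(x)-\Psi^+(x)|\le CK^C\big(\varepsilon r^{-K/2}+(\sigma/r)^K\big)\le C(\log L)^CL^{-1/\kappa_0}.
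\]
By \eqref{eq:margin}, good blocks do not abstain once $L\ge C\Delta^{-\nu\kappa_0}\log^C(e/\Delta)$. Lemma~\ref{lem:vote} completes the proof.

\emph{Proof of part 2.} We use two operations, neither of which increases $\|P-\Pi\|$.
\begin{itemize}
\item \emph{Thinning} by $\theta\in(0,1)$ replaces $d$ by $\theta d$. It multiplies $u_k$ by $\theta^{k+1}$ and $\lambda$ by $\theta$. It can be carried out on the samples, so it does not increase relative entropy.
\item \emph{Merging} takes $(s_k,\gamma_k)$ as the state, collapses all states with $\gamma=1$ to a single state $0$, and passes to the stationary Markov chain with the resulting two-step law. The norm bound follows from \eqref{eq:cov}. The result is a renewal channel with the same $u_k$.
\end{itemize}

\emph{Step 1: a base channel.} Take a channel that attains $\nu(\sigma_0)=\nu$, and merge it. Replace its kernel by $(1-\tau)P+\tau I$, where $\tau>0$ and $\sigma_1:=\sigma_0+\tau<\sigma$. The new burst probabilities $u_k'$ satisfy
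\[
\sum_ku_k'z^k=\frac1{1-\tau z}\sum_ku_k\Big(\frac{(1-\tau)z}{1-\tau z}\Big)^k .
\]
Put $\lambda'=(1-\tau)r+\tau$. On $|z|\le1/\lambda'$, the quantity in parentheses has modulus at most $1/r$, with equality only at $z=1/\lambda'$. So the only singularity in this closed disc is a pole of order $\nu$ at $1/\lambda'$. As $u'_k$ is nonincreasing, we get $u_k'\asymp(k+1)^{\nu-1}\lambda'^k$ for all $k\ge0$.

Thin by $\theta=r/\lambda'$. The probability of a delivery followed by exactly $j$ losses now lies between $(1-\theta)^2\theta^ju'_{j+1}$ and $\theta^ju'_{j-1}$. It is a second difference of the burst probabilities, so merging again preserves it. We obtain a renewal channel in $\mathcal H_{\sigma_1}$ with
\begin{equation}\label{eq:base}
c(j+1)^{\nu-1}r^j\le f_j\le C(j+1)^{\nu-1}r^j\qquad(j\ge0).
\end{equation}

\emph{Step 2: two modifications.} We describe chains by their flows $\pi(ds)P(s,ds')$ and normalize at the end. Let $\mathcal B$ be the set of loss states of the base channel. The flow from $0$ to $\mathcal B$ and the flow back both have total mass $q_0=\pi(0)(1-f_0)$. Fix a large integer $k$, and set $\alpha=k^{-4}$ and $t=\sigma(1-1/k)$. Keep the masses of the old states, and add two directed paths. Each path consists of $k$ new loss states of mass $\alpha q_0$. The flows are as follows.
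\begin{itemize}
\item Each edge of a path carries $t\alpha q_0$. Each new state except the first of its path receives $(1-t)\alpha q_0$ from $0$. Each new state except the last of its path sends $(1-t)\alpha q_0$ to $0$.
\item A fraction $\alpha$ of the flow from $\mathcal B$ to $0$ is diverted to the first state of path 1. The first state of path 2 receives $\alpha q_0$ from $0$.
\item The last state of one path takes over a fraction $\alpha$ of the flow from $0$ to $\mathcal B$. This is path 1 in channel $+$, and path 2 in channel $-$. The last state of the other path sends $\alpha q_0$ to $0$.
\item The flow from $0$ to itself is reduced by $2(k-1)(1-t)\alpha q_0$.
\end{itemize}
For large $k$ all flows are nonnegative, and both marginals equal the assigned masses.

Compare the new kernel with the direct sum of $P$ and $t$ times the shifts along the two paths. The difference consists of the flow from old to new states, the flow from new to old states, and the removed flows. Each of these has both marginals bounded by the masses, and one marginal bounded by $Ck\alpha$ times the masses. By Cauchy--Schwarz each contributes operator norm at most $C\sqrt{k\alpha}$. The projection on the constants also moves by at most $C\sqrt{k\alpha}$. Both channels therefore have correlation at most $\max\{\sigma_1,t\}+Ck^{-3/2}$, so they belong to $\Hs$ for large $k$.

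\emph{Step 3: the burst laws.} Put
\[
\beta(z)=\frac{\sum_{j\ge1}f_jz^j}{1-f_0},\qquad
X(z)=1-\alpha+\alpha(1-t)\sum_{i=1}^{k-1}t^{i-1}z^i,\qquad Y(z)=\alpha t^{k-1}z^k .
\]
Here $\beta$ is the generating function of a sojourn in $\mathcal B$. The function $X$ accounts for a passage between $0$ and $\mathcal B$, in either direction, that is direct or uses part of a path. The function $Y$ accounts for the traversal of a whole path. Enumerating the excursions from $0$ gives
\[
\sum_{j\ge1}f_j^-z^j=R_0+(1-f_0)(X+Y)^2\beta,\qquad
\sum_{j\ge1}f_j^+z^j=R_0+(1-f_0)\Big(Y+X^2\beta\sum_{i\ge0}(Y\beta)^i\Big).
\]
The polynomial $R_0$ counts excursions that avoid $\mathcal B$ and traverse no whole path. It has nonnegative coefficients and is the same for both channels.

By \eqref{eq:base}, $\lambda^-=r$ and $f_j^-\ge cr^j$ for all $j\ge0$. On $|z|\le r^{-1/2}$ we have $|X|,|\beta|\le C$ and $|Y|\le C(\sigma/\sqrt r)^k$. For large $k$ the two generating functions thus differ there by at most $C(\sigma/\sqrt r)^k$. By Parseval's identity, Lemma~\ref{lem:KL} applies with $\varrho^2=C(\sigma^2/r)^k$.

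\emph{Step 4: the margins.} Let $k$ be the largest integer with $k^{-4}(\sigma/r)^k\ge C_1\Delta^\nu$, where $C_1$ is a large constant. For small $\Delta$ we have $k\asymp\log(1/\Delta)$, and so
\[
\varrho^2=C(\sigma/r)^{k\kappa_0}\le C\Delta^{\nu\kappa_0}\log^{4\kappa_0}(1/\Delta).
\]
At $x=1/(r+3\Delta)$, the bound \eqref{eq:base} gives $\beta(x)\ge c\Delta^{-\nu}$. Also $Y(x)\ge ck^{-4}(\sigma/r)^k$, because $k\Delta\le1$. For $C_1$ large this gives $Y(x)\beta(x)\ge1$. The series for $f^+$ then diverges at $x$, so $\lambda^+\ge r+3\Delta$.

Finally, thin both channels by $1-\Delta/r$. Their decay rates become $r-\Delta$ and at least $r+\Delta$, and \eqref{eq:BH} gives the claim.
\end{proof}

By Proposition~\ref{prop:nu}, the hypothesis of part 2 excludes only a set of values of $\sigma$ in $[r/\sqrt2,r)$ whose sole accumulation point is $r$. For all other $\sigma<r$, the sample complexity over $\Hs$, defined as in Corollary~\ref{cor}, is
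\[
\Delta^{-\nu\kappa_0}\log(1/\delta)
\]
up to powers of $\log(1/\Delta)$. The exponent $\kappa_0$ has the form $2+1/\beta_0$ familiar from tail index estimation \cite{HallWelsh}, with second-order parameter $\beta_0=\log(r/\sigma)/\log(1/r)$. The factor $\nu$ arises because a perturbation of size $\Delta^\nu$ can move a $\nu$-fold eigenvalue by $\Delta$. Since $t\omega(t)$ is strictly decreasing on $(\sigma,\sqrt r)$, we have $\kappa<\kappa_0$. Reversibility thus strictly lowers the exponent even when $\nu=1$.

\section{Numerical Illustration}\label{sec:numerical}

Take $\rho(A)=2$, as in the experiments of \cite{GP}, so that $r=1/4$. Consider the two-state renewal channel with average loss rate $0.2$ and $P=0.1\,I+0.9\,\Pi$. It belongs to $\mathcal R_{0.1}$ and has $\lambda=0.28>r$, so the system is unstable. Its empirical success rate nevertheless converges to $0.8>1-r$. The Bernoulli test therefore returns `Stable' with probability tending to one. By Theorem~\ref{thm:main}, Algorithm~\ref{alg} returns `Unstable' with probability tending to one.

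The exponent $\kappa$ is easy to bracket. On $[\sigma,\sqrt r]$ the factor $(1-\sigma^2t^2/r^2)^{-1/2}$ in $\omega$ is increasing and lies between $1$ and $(1-\sigma^2/r)^{-1/2}$. Hence
\[
\underline\kappa\le\kappa\le\frac{\underline\kappa}{\sqrt{1-\sigma^2/r}},\qquad
\underline\kappa=\frac{2\arcosh(\sqrt r/\sigma)}{\arcosh(r/\sigma)} .
\]
The table evaluates these formulas for $r=1/4$. All four columns have $\sigma<r/\sqrt2$, so $\nu=1$. For independent losses the exponent is $2$.

\begin{center}
\begin{tabular}{l|cccc}
$\sigma$ & $0.01$ & $0.05$ & $0.10$ & $0.15$\\\hline
reversible exponent $\kappa$ & $[2.35,2.36]$ & $[2.61,2.63]$ & $[2.92,2.99]$ & $[3.41,3.58]$\\
general exponent $\kappa_0$ (rounded) & $2.43$ & $2.86$ & $3.51$ & $4.71$\\
factor per state $\Gamma$ (rounded) & $18$ & $32$ & $81$ & $326$
\end{tabular}
\end{center}

\section{Discussion}

Our results assume stationarity and a known bound $\sigma$. Proposition~\ref{prop:impossible} shows that some prior restriction on the memory is unavoidable. The constants depend on $r$ and $\sigma$ and have not been optimized, so the test of \cite{GP} remains preferable when independence is known to hold. The results concern the number of samples only. For fixed $\ell$ the check \eqref{eq:checkR} is a convex feasibility problem in $\mu$, but we make no claim about running time for either check.

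Some gaps remain. The bounds for $m$-state channels differ by a factor $m^2$. For general channels the bounds differ by logarithmic factors, and they do not match at the jump points of $\nu$. We have no closed form for those points.

\section{Conclusions}

We extended sample-based stability analysis from Bernoulli channels to hidden Markov channels with arbitrary state spaces, keeping the guarantee that wrong answers are unlikely at every sample size. Certification is possible exactly when $\sigma\rho(A)^2<1$. The optimal exponent of the margin is $\kappa$ for reversible channels and, away from the jump points of $\nu$, it is $\nu\kappa_0$ for general ones. Natural next problems are the verification of control cost over such channels and the case of nonzero closed-loop dynamics.

\end{document}
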